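# On the Limit Shape of the Convex Subset of $I^2$ Maximizing the Empirical Process

Claude

*Autonomous unpublished manuscript*

**Summary.** Take $n$ independent uniform points in the unit square, and let $A_n$ be a convex polygon which maximizes, among all convex sets, the excess of the empirical measure over the area. We prove that $A_n$ converges in law to a random convex body which almost surely has no corners, has no edges and does not touch the boundary of the square. Its normal map and the inverse of this map are Hölder continuous, but all its curvature sits on a set of dimension less than one. The same holds for every local maximizer of the Gaussian limit process. In probability, the number of vertices of $A_n$ tends to infinity and is $o(n^{1/3})$.

## §0. Introduction

Let $\mu_n$ be the empirical measure of $n$ independent uniform points in the unit square $I^2$, let $\lambda$ denote area, and put $Y_n=\sqrt n(\mu_n-\lambda)$. We give the class $S$ of nonempty closed convex subsets of $I^2$ the Hausdorff metric $\delta$. Bolthausen [4] proved that $\{Y_n(A)\}_{A\in S}$ converges weakly, in the supremum norm, to a centred Gaussian process $G$ with continuous paths and covariance $\lambda(A\cap B)-\lambda(A)\lambda(B)$.

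This gives the limit law of $\max Y_n$. We ask about the set where the maximum is attained: *what does the convex set look like in which a uniform sample is most overrepresented?*

For finite $n$ it is a polygon $A_n$, and in the limit it is the maximizer $A^*$ of $G$. One might expect $A^*$ to keep some edges, as the convex hull of a Brownian path does. One might also expect it to resemble the largest subsample in convex position, which has order $n^{1/3}$ points and approaches four parabolic arcs touching the sides of the square [1]. Neither is the case. We show that almost surely $A^*$ lies in the open square, is smooth and strictly convex with Hölder estimates in both directions, and has singular curvature. At no point is its curvature finite and positive. It follows that $A_n$ has $o(n^{1/3})$ vertices in probability. Our exponents are absolute constants, but we do not determine their best values.

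The difficulty is that a maximizer is free to choose exceptional points and directions, so every estimate has to beat the number of such choices. A way of counting them is given in §1. In §2 we use only that small caps of a maximizer carry nonnegative noise, and exclude both corners and parabolic pieces. Contact with the sides of the square is excluded in §3. Edges are a borderline case: the probability that a given line cannot be improved by shifting and tilting just balances the number of lines. In §4 we gain a further power by bending the line. The theorems are stated and proved in §5.

Maximizing excess mass over planar convex sets goes back to Hartigan [9]. Uniqueness of the Gaussian maximizer follows from a lemma of Kim and Pollard [10], and Berthet and Einmahl [3] obtain set-valued maximizers of drifted Wiener processes as limits of level set estimators. We know of no earlier result on the boundary of $A^*$. When white noise competes with a perimeter or a Dirichlet energy instead of a convexity constraint, the optimization has been studied in [7, 13]; the combination of concentration and counting over many scales is familiar there. For deterministic functionals of convex sets, [11] gives conditions under which an optimizer is a polygon or has curvature in $L^p$. Boundaries like ours occur elsewhere: a Baire-typical convex body has curvature zero almost everywhere [15], and strictly convex divisible sets other than ellipses combine Hölder regularity with singular curvature [2].

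## §1. Notations and Chains of Parallelograms

Convex sets are compact, and convex bodies have interior points. We put $\Sigma=[-1,1]^2$ and $\rho(A,B)=\lambda(A\triangle B)$. The letter $c$ denotes positive absolute constants which may change from line to line. Constants in $O(\cdot)$ may depend on the sample path and on the convex body considered.

Let $W$ be white noise on $\mathbb R^2$. On convex subsets of $2\Sigma$ one has $\rho\le c\delta$, and these sets can be covered by $\exp(c\varepsilon^{-1/2})$ $\delta$-balls of radius $\varepsilon$ [6]. By Dudley's entropy bound [8], $W$ has a version which is uniformly $\rho$-continuous on the convex subsets of each bounded region, and

$$E\sup\{|W(C)-W(C')|:\ C,C'\subset2\Sigma\text{ convex},\ \rho(C,C')\le\varepsilon\}\le c\varepsilon^{1/4}.\tag{1.1}$$

By continuity this version vanishes on sets of area zero and is additive whenever a convex set is cut by a line. For an invertible affine map $T$ let $|T|$ be the modulus of its determinant. Then $W_T(C)=|T|^{-1/2}W(TC)$ is again a white noise.

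A *local maximizer* is a set $A\in S$ at which the process is maximal within some $\delta$-neighbourhood in $S$. Until §5 this refers to $W$.

For $\psi\in L^2$ write $(W+\psi)(C)=W(C)+\int_C\psi$. We use Gaussian concentration (see [5]): if $|F(W+\psi)-F(W)|\le L\|\psi\|_2$ for all $\psi$, then

$$P(\pm(F-EF)\ge t)\le\exp(-t^2/2L^2).\tag{1.2}$$

Lipschitz constants will come from the fact that the norm of a Gram matrix is at most its largest absolute row sum. For sets $C_k$ and numbers $a_k>0$ this gives

$$\sum_k\frac1{a_k}\Big(\int_{C_k}|\psi|\Big)^2\le\|\psi\|_2^2\ \max_k\sum_l\frac{\lambda(C_k\cap C_l)}{\sqrt{a_ka_l}}.\tag{1.3}$$

Invertible affine maps $T_1,\dots,T_m$ form a *chain* if $2\Sigma\supset T_1\Sigma\supset\dots\supset T_m\Sigma$. For $\tau\le1/10$ we call $T'$ *$\tau$-close* to $T$ if $T'^{-1}T$ moves each point of $\Sigma$ by at most $\tau$ in each coordinate. In that case $(1-\tau)^2\le|T|/|T'|\le(1+\tau)^2$, and for convex $C\subset\Sigma$

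$$T'^{-1}TC\subset2\Sigma,\qquad\rho(T'^{-1}TC,C)\le c\tau.\tag{1.4}$$

**Lemma 1.** *Given $m,n\ge1$ and $\tau\le1/10$, there is a family of at most $(c/\tau)^{6m}2^{7n}$ sequences $(T_1',\dots,T_m')$ with the following property. For every chain with $|T_m|\ge2^{-n}$, some member has $T_i'$ $\tau$-close to $T_i$ for all $i$.*

*Proof.* Put $T_0=T_0'=2\,\mathrm{Id}$. Let $k_i$ be the least positive integer with $|T_i|/|T_{i-1}|\ge2^{-k_i}$. Then $\sum k_i\le m+n+2$, so there are at most $2^{m+n+2}$ sequences $(k_i)$.

Suppose $T_{i-1}'$ has been chosen. The map $U=T_{i-1}'^{-1}T_i$ sends $\Sigma$ into $2\Sigma$, so its six coefficients lie in $[-2,2]$. Also $|U|\ge2^{-k_i-1}$, so the linear part of $U^{-1}$ has norm at most $c2^{k_i}$. Round the coefficients of $U$ to a grid whose mesh is a small constant times $\tau2^{-k_i}$. This gives a map $U'$ which is $\tau$-close to $U$, and we put $T_i'=T_{i-1}'U'$. There are at most $(c2^{k_i}/\tau)^6$ possibilities for $U'$. Multiplying these bounds proves the lemma. ∎

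For a parallelogram $Q$ let
$$Z(Q)=\lambda(Q)^{-1/2}\sup\{|W(C)|:C\subset Q\text{ convex}\}.$$
Its law does not depend on $Q$, and $EZ(Q)^2<\infty$ by (1.1) and (1.2).

**Lemma 2.** *There is an absolute constant $K$ such that almost surely, for all large $n$,*
$$\sum_{i=1}^mZ(Q_i)^2\le Kn$$
*for all parallelograms $2\Sigma\supset Q_1\supset\dots\supset Q_m$ with $\lambda(Q_{i+1})\le\lambda(Q_i)/2$ and $\lambda(Q_m)\ge2^{-n}$.*

*Proof.* We have $m\le n+5$. Write $Q_i=T_i\Sigma$ and apply Lemma 1 with $\tau=1/10$. Then $Q_i\subset Q_i'=T_i'(2\Sigma)$ and $\lambda(Q_i')\le c\lambda(Q_i)$, so $Z(Q_i)\le cZ(Q_i')$. At most $e^{cn}$ sequences $(Q_i')$ arise.

For each of them $F=(\sum Z(Q_i')^2)^{1/2}$ has $EF\le c\sqrt n$. Since
$$\lambda(Q_i'\cap Q_j')\le c\,2^{-|i-j|/2}\big(\lambda(Q_i')\lambda(Q_j')\big)^{1/2},$$
(1.3) shows that $F$ has Lipschitz constant at most $c$. The claim follows from (1.2) and the Borel–Cantelli lemma if $K$ is large. ∎

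## §2. Cutting off Caps

The curvature measure of a convex body assigns to a boundary arc the angle through which the outer normal turns along it. The curvature is the derivative of this angle with respect to arc length, where it exists. In this section we prove

**Proposition 1.** *There is an absolute constant $\alpha\in(0,1)$ such that almost surely every local maximizer $A$ is a convex body with the following properties.*

(i) *The outer normal is unique at each boundary point and is $\alpha$-Hölder continuous.*

(ii) *The curvature measure is carried by a set of Hausdorff dimension at most $1-\alpha$. At no point is the curvature finite and positive.*

(iii) *For each $\varepsilon>0$, $\partial A$ can be covered by finitely many parallelograms $Q_j$ with $\sum\lambda(Q_j)^{1/3}<\varepsilon$.*

Let $N$ be a large integer and $\tau=2^{-8N}$. We use two model functions on $[-1,1]$, each with $N^2$ chords:

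- the corner $f_1(x)=-|x|/2$, with the chords over $[-2^{-j},2^{-k}]$, $1\le j,k\le N$;
- the parabola $f_2(x)=-x^2/4$, with the chords over the $N^2$ equal subintervals of $[-\frac12,\frac12]$.

For $f=f_1$ or $f_2$, let $L_1,\dots,L_{N^2}$ be the affine functions describing the chords, and let $\Delta_k=\{L_k(x)\le y\le f(x)\}$ be the caps. For large $N$,

$$\lambda(\Delta_k)\ge2^{-3N},\qquad L_k(\pm1)\ge f(\pm1)+2^{-N-1},\qquad\sum_l\frac{\lambda(\Delta_k\cap\Delta_l)}{\sqrt{\lambda(\Delta_k)\lambda(\Delta_l)}}\le70.\tag{2.1}$$

Indeed, the parabolic caps have disjoint interiors and area $N^{-6}/24$, and $L_k-f_2\ge1/16$ at $\pm1$. For the corner, the cap over $[-a,b]$ has area $ab/2$. Its chord lies above $f_1$ by $a(1-b)/(a+b)$ at $x=1$, and symmetrically at $x=-1$. It meets the cap over $[-a',b']$ in area at most $\min(a,a')\min(b,b')$. So the last sum in (2.1) is at most $2(\sum_{j\in\mathbb Z}2^{-|j|/2})^2<70$.

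Call an affine map $T$ *$f$-positive* if for every $k$ there is a convex $C_k\subset\Sigma$ with $\rho(C_k,\Delta_k)\le4\tau$ and $W(TC_k)\ge0$. This imposes $N^2$ weakly correlated conditions, whereas a link of a chain is described by about $N$ binary digits.

**Lemma 3.** *If $N$ is large enough, then almost surely, for $f=f_1,f_2$ and all large $m$, there is no chain of $f$-positive maps $T_1,\dots,T_m$ with $|T_{i+1}|\le\tau^2|T_i|$ and $|T_m|\ge\tau^{15m}$.*

*Proof.* By Lemma 1, the chains satisfying the two inequalities are approximated by at most $e^{cNm}$ sequences $(T_i')$. Fix a sequence which arises in this way, and put
$$V_{ik}=\lambda(\Delta_k)^{-1/2}\sup\{W_{T_i'}(C):C\subset2\Sigma\text{ convex},\ \rho(C,\Delta_k)\le c\tau\}.$$
By (1.4), with a suitable $c$, if $(T_i')$ approximates a chain of $f$-positive maps then all $V_{ik}\ge0$. The sum $F=\sum_{i,k}V_{ik}^-$ of the negative parts then vanishes.

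By (1.1) and (2.1), $V_{ik}$ differs in $L^1$ from a standard normal variable by at most $c2^{3N/2}\tau^{1/4}=c2^{-N/2}$. Hence $EF\ge mN^2/3$ for large $N$.

To bound the Lipschitz constant, choose any sets $C_{ik}$ admitted in the suprema. Apply (1.3) to the sets $T_i'C_{ik}$, with $a_{ik}=|T_i'|\lambda(\Delta_k)$. In one row, the terms with the same $i$ contribute at most $70+cN^22^{3N}\tau$. Since $T_j'C_{jl}\subset T_j'(2\Sigma)$, the other terms contribute at most $cN^22^{3N}\sum_{j\ne i}\tau^{|i-j|}$. The total is at most $71$ for large $N$. By the Cauchy–Schwarz inequality, $F$ has Lipschitz constant at most $(71mN^2)^{1/2}$.

Now (1.2) gives $P(F=0)\le\exp(-mN^2/1278)$. For large $N$ the product of this bound and $e^{cNm}$ is summable in $m$. ∎

*Proof of Proposition 1.* Every neighbourhood of a point or a segment in $S$ contains a segment with distinct rational endpoints in the open square, together with all thin isosceles triangles erected on it. As a function of their area, the noise of these triangles is a Brownian motion, so it takes positive values immediately. Hence almost surely all local maximizers are convex bodies.

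Fix $N$ as in Lemma 3, and let $A$ be a local maximizer. A cap of $A$ is its intersection with a closed half-plane. All caps $C$ of small diameter have $W(C)\ge0$, since otherwise we could cut one off.

We cover $\partial A$ by finitely many arcs of the following kind. In suitable orthonormal coordinates, the arc is the graph of the upper boundary function $h$ of $A$ over a compact interval $J_0$ interior to the projection of $A$. Near $J_0$ the concave function $h$ is Lipschitz, and the vertical thickness of $A$ is bounded below. It suffices to treat one such arc. Let $\nu$ be the measure $-h''$.

For a small interval $J=(z-r,z+r)$ with $z\in J_0$ and $\nu(J)>0$, let $s_J$ be the mean of $\sup_Jh'$ and $\inf_Jh'$. Define
$$T_J(x,y)=\big(z+rx,\ h(z)+rs_Jx+r\nu(J)y\big),\qquad|T_J|=r^2\nu(J).$$
The graph of $h$ over $J$ is the image of the graph of a function $u_J$ with

$$u_J(0)=0,\qquad u_J'(x)=\frac12-\frac{\nu((z-r,z+rx))}{\nu(J)}\quad\text{a.e.}\tag{2.2}$$

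If $J'\subset J$ and $q=|J'|/|J|\le\frac12$, then $T_{J'}\Sigma\subset T_J\Sigma$. Indeed, on $\Sigma$ the second coordinate of $T_J^{-1}T_{J'}$ is bounded in modulus by $(1-q)/2+q/2+q\le1$. Further,

$$\text{if }J\text{ is small and }|u_J-f|\le2\tau,\text{ then }T_J\text{ is }f\text{-positive.}\tag{2.3}$$

To see this, take $C_k=\{|x|\le1,\ L_k(x)\le y\le u_J(x)\}\subset\Sigma$, so that $\rho(C_k,\Delta_k)\le4\tau$. By (2.1), $C_k$ is nonempty and avoids the lines $x=\pm1$. By convexity $T_JC_k$ is therefore a whole cap of $A$, and $W(T_JC_k)\ge0$.

*Proof of* (i). For $z\in J_0$ let $J_i=(z-\tau^i,z+\tau^i)$, $i\ge i_0$, where $i_0$ is large and independent of $z$. Suppose that $\nu(J_n)>(1-\tau)^{n/2}$. Then at most $n/2+O(1)$ indices $i<n$ have $\nu(J_{i+1})<(1-\tau)\nu(J_i)$.

For each other index, (2.2) gives $|u_{J_i}'-f_1'|\le\tau$ for $|x|>\tau$ and $|u_{J_i}'-f_1'|\le1$ elsewhere, so $|u_{J_i}-f_1|\le2\tau$. For large $n$ we thus obtain a chain of $m=\lceil n/3\rceil$ $f_1$-positive maps. Its determinants decrease at least by the factor $\tau^2$ and stay above $\tau^{3n}$. This contradicts Lemma 3. Hence $\nu(J_n)\le(1-\tau)^{n/2}$ for all large $n$, uniformly in $z$, which proves (i).

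*Proof of* (ii) *and* (iii). Suppose the curvature over $z$ is finite and positive. Then $\nu(J_i)$ is of order $\tau^i$, and $u_{J_i}\to f_2$ uniformly by (2.2). This again contradicts (2.3) and Lemma 3.

Now divide $J_0$ into $1/\tau$ equal parts, and repeat. Let $\mathscr J_n$ be the $n$-th generation; endpoints do not matter, by (i). Call an interval $J$ with $\nu(J)>0$ *even* if its children $J'$ satisfy
$$\sum_{J'}|\nu(J')/\nu(J)-\tau|\le\tau.$$
For even $J$, (2.2) gives $|u_J-f_2|\le2\tau$. If $J\in\mathscr J_n$ has $\nu(J)\ge\tau^{2n}$ and $n$ is large, the maps belonging to its ancestors have determinant at least $\tau^{5n}$. By (2.3) and Lemma 3, at most $n/3+O(1)$ of these ancestors are even, so at least $n/2$ are uneven.

For probability vectors one has $\sum\sqrt{p_kp_k'}\le1-\frac18(\sum|p_k-p_k'|)^2$. Therefore
$$\sum_{J'}(\nu(J')|J'|)^{1/2}\le(\nu(J)|J|)^{1/2},$$
with an additional factor $q=1-\tau^2/8$ on the right if $J$ is uneven. If $e(J)$ is the number of uneven proper ancestors of $J$, it follows that $\sum_{\mathscr J_n}q^{-e(J)}(\nu(J)|J|)^{1/2}$ does not increase with $n$. Treating the intervals with $\nu(J)<\tau^{2n}$ separately, we get

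$$\sum_{J\in\mathscr J_n}(\nu(J)|J|)^{1/2}=O(q^{n/2}+\tau^{n/2})=O(\tau^{\gamma n}),\tag{2.4}$$

where $\gamma>0$ is defined by $\tau^\gamma=q^{1/2}$.

By (2.4), the intervals in $\mathscr J_n$ with $\nu(J)\le\tau^{(1-\gamma)n}$ have total mass $O(\tau^{\gamma n/2})$, which is summable. So $\nu$-almost every point lies, for all large $n$, in one of the $O(\tau^{-(1-\gamma)n})$ remaining intervals. These points form a set of dimension at most $1-\gamma$. As the curvature measure is $(1+h'^2)^{-1}d\nu$, this proves (ii).

Finally, the arc over $J$ lies in $T_J\Sigma$, which has area $|J|^2\nu(J)$; if $\nu(J)=0$, it is a segment. By Hölder's inequality and (2.4),
$$\sum_{\mathscr J_n}(|J|^2\nu(J))^{1/3}\le|J_0|^{1/3}\Big(\sum_{\mathscr J_n}(\nu(J)|J|)^{1/2}\Big)^{2/3}\to0.$$
This proves (iii). ∎

## §3. Contact with the Sides of the Square

**Proposition 2.** *Almost surely every local maximizer lies in the open square.*

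*Proof.* Let $S_b=\{A\in S:A\subset\{y\le b\}\}$. By affine invariance and the symmetries of the square, it suffices to find one $b\in(0,1)$ for which almost surely no local maximizer in $S_b$ touches the line $y=b$.

Let $U$ run through the closed balls of $S$ with rational radii and centres in a countable dense set. Put $M_U(b)=\max_{U\cap S_b}W$. This is monotone in $b$, hence differentiable almost everywhere on its domain. By Fubini's theorem we can fix $b\in(0,1)$ such that almost surely, for all $U$ meeting $S_b$,

$$M_U(b+t)-M_U(b)=O(t)\qquad(t\downarrow0).\tag{3.1}$$

Condition on the noise below $y=b$. For almost every realization, Proposition 1 holds in $S_b$, Lemma 2 holds for parallelograms below this line, and (3.1) has conditional probability one. Fix such a realization, and suppose that a local maximizer $A$ in $S_b$ touches the line. Choose $U$ with $A$ in its interior and $W(A)=M_U(b)$.

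Let $J(t)$ be the projection of the chord $A\cap\{y=b-t\}$ on the $x$-axis, and let $w(t)$ be its length. By Proposition 1(i), for small $t$ these intervals increase with $t$, and

$$1/w(t)=O(t^{-1/(1+\alpha)}).\tag{3.2}$$

Choose $\varepsilon\in(0,\frac12)$ such that $r=(2+\varepsilon)/(1+\varepsilon)$ satisfies $r^{1-2\varepsilon}>2^{1/(1+\alpha)}$. By (3.2), for large $n$ at least $\varepsilon n$ of the values $t=2^{-j}$, $j\le n$, satisfy $w(2t)\le rw(t)$.

The rectangles $R_t=J(2t)\times[b-2t,b]$ are nested, and for small $t$ their area is at least $t^2$. By Lemma 2, all but $\varepsilon n/2+O(1)$ of the values $t=2^{-j}$, $j\le n$, satisfy $Z(R_t)^2\le4K/\varepsilon$. So both inequalities hold along a sequence $t\downarrow0$.

For such a $t$, draw the line through the left endpoints of the chords at depths $2t$ and $t$, and likewise the line through the right endpoints. At height $b+\varepsilon t$ the region between these lines has width
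$$(2+\varepsilon)w(t)-(1+\varepsilon)w(2t)\ge0.$$
Choose a point $p$ of the region at that height, and let $B_t$ be the convex hull of $A$ and $p$.

The part of $A$ below depth $2t$ also lies between the two lines. Every segment from there to $p$ therefore crosses the chord at depth $2t$. Thus $B_t$ agrees with $A$ below that depth, and the rest of $B_t\cap\{y\le b\}$ lies in $R_t$. Hence
$$W(B_t\cap\{y\le b\})\ge W(A)-2(4K/\varepsilon)^{1/2}\lambda(R_t)^{1/2}.$$

The set $B_t$ contains the triangle spanned by $p$ and the chord at depth $2t$. So $B_t\cap\{y\ge b\}$ has area at least $c\varepsilon^2\lambda(R_t)$. Its noise is conditionally centred normal, with variance equal to this area. Consequently
$$W(B_t)\ge W(A)+\lambda(R_t)^{1/2}$$
with a conditional probability bounded away from zero. With positive conditional probability this happens for infinitely many $t$ of our sequence.

But $B_t\in U\cap S_{b+t}$ for small $t$, and $\lambda(R_t)^{1/2}/t\to\infty$ by (3.2). This contradicts (3.1). ∎

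## §4. Bending Flat Pieces

We now exclude edges, in the following quantitative form.

**Proposition 3.** *There is an absolute constant $\alpha>0$ such that almost surely every local maximizer is strictly convex, and its boundary point is an $\alpha$-Hölder function of the outer normal.*

Let $\Phi$ be the class of continuous concave functions $\varphi:[-1,1]\to[-1,1]$. Put
$$H_\varphi=\{(x,y)\in\Sigma:y\le\varphi(x)\},\qquad X(\varphi)=W(H_\varphi)-W(H_0).$$
There are about $s^{-4}$ lines at resolution $s^2$, so what matters in the next lemma is that the exponent exceeds $4$.

**Lemma 4.** *There is $\kappa>0$ such that $P(\sup_\Phi X\le s)\le s^{4+\kappa}$ for all small $s>0$.*

*Proof.* Put $\theta=s^2$, and let $E_0$ be the event that $X(\varphi)\le s$ for all affine $\varphi\in\Phi$. We first show that

$$P(E_0)\le c_\beta\theta^\beta\qquad\text{for every }\beta\in(0,2).\tag{4.1}$$

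The idea of using stationarity for such a bound is Molchan's [12]. Extend $X$ to all affine functions as the signed noise between the graph and the axis. Since shears preserve area, $X$ has stationary increments.

Let $\Gamma$ be the lattice of affine functions with $\varphi(\pm1)\in\theta\mathbb Z$. Let $E'$ be the event that $X(\varphi)<0$ for all nonzero $\varphi\in\Gamma\cap\Phi$. Its translates by the elements of $\Gamma$ of supremum norm at most $\frac12$ are pairwise disjoint and equally probable. Hence $P(E')\le4\theta^2$.

Let $\psi=-8\theta^{-1/2}\operatorname{sign}(y)1_{\{|x|\le1,\,|y|\le\theta\}}$, so that $\|\psi\|_2=16$. A nonzero $\varphi\in\Gamma$ has $|\varphi|\ge\theta/2$ on an interval of length $\frac12$. Adding $\psi$ to $W$ therefore lowers $X(\varphi)$ by at least $2s$, and so carries $E_0$ into $E'$. The Cameron–Martin formula and Hölder's inequality give (4.1).

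Next we gain a power of $\theta$. Let $k=\lfloor\log_2(1/\theta)\rfloor$, and let $t_j=2^{-j}$ for $1\le j\le k$. Let $\chi$ equal $1$ on the middle third of $[-1,1]$, $-1$ on the outer thirds, and $0$ elsewhere. Define
$$\psi_j(x,y)=t_j^{-1/2}\chi(x)1_{(t_j/2,\,t_j]}(y),\qquad\varphi_j(x)=t_j(1-3|x|).$$
The $\psi_j$ are orthonormal. Write $W=W^\perp+\sum g_j\psi_j$, where the $g_j$ are independent standard normal variables, independent of $W^\perp$.

The coefficient of $g_j$ in $X(\varphi)$ is $\int\chi(x)F_j(\varphi(x))\,dx$, where $F_j$ is nonnegative, nondecreasing and zero on $(-\infty,0]$. Its sign is known in two cases.

- If $\varphi$ is affine, then $\varphi(x)\le\max(\varphi(x-\frac23),\varphi(x+\frac23))$ on the middle third. So the coefficient is nonpositive.
- If $\varphi=\varphi_i$, then $\varphi\le0$ on the outer thirds. So the coefficient is nonnegative, and for $i=j$ it equals $t_j^{1/2}/12$.

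Put $\xi_j=t_j^{-1/2}X(\varphi_j)$ and $D=\{\xi_j\le1\text{ for all }j\}$. The event of the lemma is contained in $E_0\cap D$. Given $W^\perp$, the event $E_0$ is increasing in $(g_j)$ and $D$ is decreasing. Such events are negatively correlated by Harris' inequality (see [5]), so

$$P(E_0\cap D\mid W^\perp)\le P(E_0\mid W^\perp)\,P(D\mid W^\perp).\tag{4.2}$$

Write $\xi=\zeta+ag$, where $\zeta$ depends only on $W^\perp$ and the matrix $a$ has diagonal entries $1/12$. Since $E\xi_i\xi_j=c2^{-|i-j|/2}$, the covariance matrix of $\xi$ has bounded norm. The same then holds for $a$ and for the covariance matrix of $\zeta$. By (1.2) there is a constant $K_1$ with $P(|\zeta|^2>K_1k)\le\theta^3$.

If $|\zeta|^2\le K_1k$, at least half of the indices have $|\zeta_j|\le\sqrt{2K_1}$. Then $\sum_j(\xi_j-1)^+$ has conditional mean at least $ck$. As a function of $g$, its Lipschitz constant is at most a constant times $\sqrt k$. It vanishes on $D$, so (1.2) gives $P(D\mid W^\perp)\le\theta^{c_1}$ with an absolute $c_1>0$.

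By (4.1) and (4.2), $P(E_0\cap D)\le\theta^3+c_\beta\theta^{\beta+c_1}$. It remains to take $\beta$ close to $2$. ∎

*Proof of Proposition 3.* We show that a long shallow cap forces a rare event at almost every scale, and then count the possible caps.

*The rare event.* Let $N$ be a new large integer, $\theta=2^{-N}$ and $s=N\sqrt\theta$. Put
$$W^\circ(C)=W(C)-W(C\cap\{|y|\le2\theta\}),$$
and define $X^\circ$ from $W^\circ$ as $X$ was defined from $W$. The process $X-X^\circ$ is independent of $X^\circ$. Its modulus is at most $2\sqrt{8\theta}\,Z([-1,1]\times[-2\theta,2\theta])$, which for large $N$ is below $s$ with probability at least $\frac12$. By Lemma 4, for large $N$,
$$P(\sup_\Phi X^\circ\le9s)\le2(10s)^{4+\kappa}\le\tfrac12\theta^{2+\kappa/3}.$$
We fix $N$ so large that in addition

$$2^6\,\theta^{-2}\,\theta^{(2+\kappa/3)(1-(2K+2)/N)}\le\tfrac12.\tag{4.3}$$

This is possible because the left side is a constant times $\theta^{\kappa/3}$.

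Let $\eta=\theta^k$. Let $\mathscr E$ be the event that either $\sup_\Phi X^\circ\le9s$, or $|W^\circ(C)-W^\circ(C')|>s/2$ for some convex $C,C'\subset2\Sigma$ with $\rho(C,C')\le\sqrt\eta$. By uniform continuity we can fix a large integer $k$ such that

$$P(\mathscr E)\le\theta^{2+\kappa/3}.\tag{4.4}$$

The event $\mathscr E$ depends only on the noise in $\{2\theta<|y|\le2\}$. Finally put $\alpha=\eta/(kN^2)$.

*Regular scales.* Let $A$ be a local maximizer, with upper boundary function $h$ in the standard coordinates. Let $\ell$ be its tangent at a point $x_0$ with $|h'(x_0)|\le1$, and put
$$J(t)=\{x:\ell(x)-h(x)\le t\},\qquad J_i=J(\theta^i).$$
Since the normal is continuous, there is $i_0$, independent of $x_0$, such that for $i\ge i_0$ the interval $J_i$ lies in the interior of the compact interval $\{|h'|\le2\}$. Let $T_i(x,y)=(z,\ell(z)+\theta^iy)$, where $x\mapsto z$ is the increasing affine map of $[-1,1]$ onto $J_i$. After enlarging $i_0$, the parallelogram $T_i\Sigma$ lies above the lower boundary of $A$. By Proposition 2 it also lies inside the square.

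We claim that for all large $n$, uniformly in $x_0$,

$$|J_n|<\theta^{\alpha n}.\tag{4.5}$$

Suppose that $|J_n|\ge\theta^{\alpha n}$. Let $R_i=T_i([-1,1]\times[-3\theta,3\theta])$, and call $i\in[i_0,n-k]$ *regular* if
$$|J_{i+k}|\ge(1-\eta)|J_i|\qquad\text{and}\qquad Z(R_i)\le N.$$
We have $\sum_i\log(|J_i|/|J_{i+k}|)\le k\alpha Nn$, so the first condition fails at most $k\alpha Nn/\eta=n/N$ times. The $R_i$ are nested and have area at least $\theta^{2n}$. Lemma 2 gives $\sum Z(R_i)^2\le2KNn$, so the second condition fails at most $2Kn/N$ times. For large $n$ there are therefore at least $(1-(2K+2)/N)n$ regular indices.

*Rounding.* Replace $\ell$ by a line $\ell'$ with $|\ell-\ell'|\le\eta\theta^n$ on $[0,1]$, taken from a fixed family of $c\eta^{-2}\theta^{-2n}$ lines. Round $x_0$ to a multiple of $2^{-n}$. Replace the distance $p$ from $x_0$ to each endpoint of $J_i$ by the largest power $(1-\eta)^e$, with $e\ge0$ an integer, which does not exceed $\max(p,\eta\theta^{\alpha n})$.

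For large $n$ this gives intervals $J_i'$ whose endpoints are within $2\eta|J_i|$ of those of $J_i$. On each side of $x_0$ the exponents $e$ are nondecreasing in $i$, and they lie in $[0,n]$ by the choice of $\alpha$. So they can be chosen in at most $4^n$ ways. The number of possibilities for $\ell'$, the sequence $(J_i')$ and the set of regular indices is thus at most

$$c\eta^{-2}\theta^{-2n}2^{6n}.\tag{4.6}$$

Define $T_i'$ like $T_i$, using $\ell'$ and $J_i'$. Then $T_i'$ is $c\eta$-close to $T_i$.

*For regular $i$, the event $\mathscr E$ occurs for $W_{T_i'}$.* We have $A\cap T_i\Sigma=T_iH_u$, where $u$ is concave, $u\le0$ and $u(\pm1)=-1$. By regularity, $u\ge-\eta$ on $[-1+2\eta,1-2\eta]$. Hence $\rho(H_u,H_0)\le c\eta$, and the tangents $L_\pm$ of $u$ at $\pm1$ have slopes of modulus at least $1/(4\eta)$.

Given $\varphi\in\Phi$, let $v=\min(\varphi,L_-,L_+)$. Then $v\in\Phi$, $v(\pm1)=-1$, and $v=\varphi$ on $[-1+8\eta,1-8\eta]$. Since $v\le L_\pm$, replacing $T_iH_u$ by $T_iH_v$ turns $A$ into another member of $S$. Its distance from $A$ is at most $2\theta^i$. If $i_0$ is large, local maximality gives
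$$W(T_iH_v)\le W(T_iH_u).$$

Put $C=T_i'^{-1}T_iH_u$ and $C'=T_i'^{-1}T_iH_v$. By (1.4), their $\rho$-distances from $H_0$ and $H_\varphi$ respectively are at most $c\eta\le\sqrt\eta$. Their parts in $\{|y|\le2\theta\}$ are mapped by $T_i'$ into $R_i$. On each of these two parts $|W_{T_i'}|$ is therefore at most
$$N(\lambda(R_i)/|T_i'|)^{1/2}=N(12\theta|T_i|/|T_i'|)^{1/2}\le4s.$$
Consequently $(W_{T_i'})^\circ(C')-(W_{T_i'})^\circ(C)\le8s$. Since $\varphi$ was arbitrary, one of the two alternatives in $\mathscr E$ holds for $W_{T_i'}$.

*Counting.* For fixed rounded data, these events depend on the noise in the disjoint regions
$$\{2\theta^{i+1}<|y-\ell'(x)|\le2\theta^i\},$$
so they are independent. By (4.3), (4.4) and (4.6), the probability that for some choice of the data they occur at all the selected indices is at most $c\eta^{-2}2^{-n}$. The Borel–Cantelli lemma proves (4.5), simultaneously for all local maximizers.

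Thus $|J(t)|=O(t^\alpha)$, uniformly in $x_0$. If $|h'(x)-h'(x_0)|\le t$, then $x\in J(t)$, and so $|x-x_0|=O(t^\alpha)$. This is the assertion for normals in a closed quarter of the circle. The other three quarters follow by symmetry. ∎

## §5. The Maximizing Sets

We return to the limit process, which can be realized as $G(A)=W(A)-\lambda(A)W(I^2)$.

**Theorem 1.** *There is an absolute constant $\alpha\in(0,1)$ such that almost surely every local maximizer $A$ of $G$ on $(S,\delta)$ has the following properties.*

(a) *$A$ is a convex body contained in the open square.*

(b) *$A$ is smooth and strictly convex. The outer normal map from $\partial A$ to the unit circle and its inverse are both $\alpha$-Hölder continuous.*

(c) *The curvature measure of $A$ is carried by a set of Hausdorff dimension at most $1-\alpha$. The curvature is zero almost everywhere, and at no point is it finite and positive.*

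(d) *For each $\varepsilon>0$, $\partial A$ can be covered by finitely many parallelograms $Q_j$ with $\sum\lambda(Q_j)^{1/3}<\varepsilon$.*

Since $-G$ has the law of $G$, the same holds for local minimizers.

*Proof.* For $W$ in place of $G$ this follows from Propositions 1–3 and the fact that a singular measure has derivative zero almost everywhere.

Let $D$ be the square with a small rational triangle cut off at one corner. For convex $A\subset D$ put $V(A)=W(A)-\lambda(A)W(D)/\lambda(D)$. On these sets both $W$ and $G$ have the form $V(A)+\lambda(A)\xi$, where $\xi$ is centred normal and independent of $V$. The variance of $\xi$ is $1/\lambda(D)$ for $W$ and $1/\lambda(D)-1>0$ for $G$. So the two restricted processes have equivalent laws.

Every $A\ne I^2$ has a neighbourhood in $S$ consisting of subsets of one of these countably many sets $D$. This proves the theorem for all local maximizers other than $I^2$.

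Finally, cut nested triangles of area $t$ from one corner of $I^2$. The values of $G$ on the remaining sets form an initial piece of a Brownian bridge in $t$. They exceed $G(I^2)=0$ for arbitrarily small $t$, so almost surely $I^2$ is not a local maximizer. ∎

Replacing a convex set by the convex hull of the sample points in it does not decrease $Y_n$. So $Y_n$ attains its maximum over $S$ at such a hull $A_n$, ties being broken by a fixed ordering of the subsamples. Let $v_n$ be the number of vertices of $A_n$.

**Theorem 2.** *Almost surely $G$ has a unique maximizer $A^*$, and it has properties* (a)–(d). *The polygons $A_n$ converge in law to $A^*$ in $(S,\delta)$. In probability, the longest side and the largest exterior angle of $A_n$ tend to zero, and*
$$v_n\to\infty,\qquad v_n/n^{1/3}\to0.$$

*Proof.* Almost surely the maximum of $G$ is positive, so all maximizers lie in the $\sigma$-compact set $\{0<\lambda(A)<1\}$. On this set $G(A)-G(B)$ has positive variance whenever $A\ne B$. By Lemma 2.6 of [10], a continuous Gaussian process with this property on a $\sigma$-compact metric space almost surely has at most one maximizer.

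For closed $F\subset S$, the set of bounded functions $f$ with $\sup_Ff=\sup_Sf$ is closed in the supremum norm. By Bolthausen's theorem,
$$\limsup P(A_n\in F)\le P(\sup_FG=\sup_SG)=P(A^*\in F).$$
This is convergence in law.

If polygons converge to a smooth strictly convex body, their sides and exterior angles tend to zero uniformly. Otherwise a subsequence would produce an edge or a corner of the limit. By Skorokhod's representation and Theorem 1(b), this gives the assertions on sides and angles, and hence $v_n\to\infty$.

For the last assertion we use Valtr's formula [14]: $k$ independent uniform points in a parallelogram are in convex position with probability
$$\Big(\binom{2k-2}{k-1}\Big/k!\Big)^2\le(4e/k)^{2k}.$$
For a fixed parallelogram $Q$, the expected number of $k$-point subsamples lying in $Q$ and in convex position is therefore at most $(16e^3n\lambda(Q)/k^3)^k$. Since $16e^3<7^3$,

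$$P\big(Q\text{ contains more than }7(n\lambda(Q))^{1/3}\text{ vertices of }A_n\big)\to0.\tag{5.1}$$

Fix $\varepsilon>0$. There are countably many finite families of open parallelograms with rational vertices and $\sum\lambda(Q_j)^{1/3}<\varepsilon$. For each family, the convex bodies whose boundary it covers form an open subset of $S$. By Theorem 1(d), $A^*$ lies almost surely in one of these open sets. So some finite union $O$ of them has $P(A^*\in O)>1-\varepsilon$, and then $P(A_n\in O)>1-\varepsilon$ for large $n$.

Applying (5.1) to the finitely many parallelograms involved, we obtain
$$\limsup P(v_n>7\varepsilon n^{1/3})\le\varepsilon.$$
As $\varepsilon$ is arbitrary, the theorem follows. ∎
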